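\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for Smooth DP-ERM with a Single Epoch,\\ or Any Number of Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choquette-Choo, Ganesh and Thakurta showed that one epoch, with two gradients per example, attains the optimal population risk for smooth convex learning under $(\eps,\delta)$-differential privacy (DP), up to logarithms. We determine how far this extends to the empirical risk, whose optimal rate is $P/n$ for $n$ examples in dimension $p$, where $P=\sqrt p/\eps$.

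The optimal single-epoch rate is $\tilde\Theta\big(P/n+(P/n^2)^{1/3}\big)$. The second term comes from an interaction between privacy and the epoch limit, and it can be polynomially larger than the error that either constraint forces alone. With $k$ epochs and $O(1)$-smooth losses, the exponent $1/3$ becomes $(2^k-1)/(2^{k+1}-1)$. We give matching bounds for every $k$ and every smoothness up to $\sqrt p$. The lower bound allows hidden state, unlimited memory and polynomially many gradients per example. For $O(1)$-smooth losses, the upper bound does not need convexity for privacy.
\end{abstract}

\section{Introduction}

For smooth losses, DP stochastic convex optimization (DP-SCO) can be solved in one pass over the data~\cite{FKT20,ZTC22}. Choquette-Choo, Ganesh and Thakurta~\cite{CGT24} obtain the optimal rate $\tilde O(1/\sqrt n+\sqrt p/\eps n)$ in a single epoch with large batches and two gradients per example, by an algorithm that clipping makes private for arbitrary losses. They stress that a second epoch may be impossible to implement, as in federated learning where each device appears once.

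The term $1/\sqrt n$ in their bound is unavoidable for the population risk. If the goal is instead the average loss of the $n$ devices themselves, the problem is DP empirical risk minimization (DP-ERM), and the optimal rate has no such term~\cite{BST14}. We ask how much of it a single epoch can remove, and what each further epoch is worth.

\mypar{Problem definition} A dataset consists of losses $f_1,\dots,f_n$ that are convex and $M$-smooth on $\R^p$, and $L$-Lipschitz on a closed convex set $\C$ of diameter at most $R$. We normalize $L=R=1$, so that $M$ stands for $MR/L$ and errors are in units of $LR$. The error of an output $\hat x\in\C$ is $\E F(\hat x)-\min_\C F$, where $F=\frac1n\sum_if_i$.

In a \emph{visit} to example $i$, the algorithm queries values and gradients of $f_i$ at up to $n^{10}$ points of $\C$. A \emph{$k$-epoch algorithm} visits the examples in their order of arrival, $k$ times over. Error is measured for a worst-case dataset in uniformly random order. The output must be $(\eps,\delta)$-DP for every order. The lower bound assumes only zero-out DP, as in~\cite{CGT24}, where a neighboring dataset replaces one loss by $0$. The algorithms satisfy DP under arbitrary replacement.

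Throughout, $n$ is sufficiently large, $\eps\le1$, $\delta\le n^{-2}$, $1\le M\le\sqrt p$, and
\[P:=\sqrt p/\eps\le n.\]
Tildes hide factors $\mathrm{polylog}(n,1/\delta)$, uniformly in $k$.

\mypar{Our result} Put $K=2^k$ and
\begin{equation}\label{eq:rate}
\theta_k=\min\Big\{1,\Big(\frac{P^K}{nM^{K-2}}\Big)^{\frac1{2K-1}}\Big\},\qquad \alpha_k=\frac{P}{\theta_k\,n}.
\end{equation}
We show that \emph{the optimal error of a private $k$-epoch algorithm is $\tilde\Theta(\alpha_k)$}, provided $p$ is at least polylogarithmic in $n$. This has three consequences.
\begin{enumerate}
\item \textbf{Single epoch:} The rate is $P/n+(P/n^2)^{1/3}$, whatever $M\le\sqrt p$ is. It is smaller than the DP-SCO rate when $p\ll\eps^2n$. It reaches the DP-ERM rate only when $p\gtrsim\eps^2n$, where the DP-SCO and DP-ERM rates already coincide.
\item \textbf{One epoch versus two:} For $\eps=M=1$ and $p=\sqrt n$, one epoch gives $n^{-7/12}$ and two give the optimal $n^{-3/4}$. For $p=n^\gamma$ with fixed $\gamma\in(0,1]$, exactly $\lceil\log_2(2/\gamma)\rceil$ epochs are needed for the optimal rate.
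\item \textbf{The two constraints compound:} Take $M=1$, polylogarithmic $p$ and $\eps=n^{-1/3}$. Error $\tilde O(n^{-2/3})$ is attainable with two epochs. It is also attainable in one epoch if privacy is relaxed to $\eps=1$. With both constraints in force, the error is $\tilde\Theta(n^{-5/9})$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l||l|l|l|}
\hline
\textbf{Source}&\textbf{Risk}&\textbf{Epochs}&\textbf{Optimal rate}\\\hline\hline
Ours&empirical&$1$&$P/n+(P/n^2)^{1/3}$\\\hline
Ours&empirical&$2$&$P/n+(P/n^2)^{3/7}$\\\hline
Ours&empirical&$k$&$P/n+(P/n^2)^{(2^k-1)/(2^{k+1}-1)}$\\\hline\hline
\cite{FKT20,ZTC22,CGT24}&population&$1$&$P/n+1/\sqrt n$\\\hline
\cite{BST14}&empirical&unlimited&$P/n$\\\hline
\end{tabular}
\caption{Rates for $O(1)$-smooth convex losses, up to logarithms, with $P=\sqrt p/\eps$.}
\end{table}

\mypar{Our construction} In the single-epoch instance, the direction of descent is hidden by gradient noise that sums to zero over the dataset. It emerges only near the end of the epoch. A small random set of examples carries a second loss term, which is identically zero until the model moves in that direction. By then too few of these examples remain to estimate their mean privately. For $k$ epochs we chain $k$ such gates.

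\mypar{Our algorithm} We use the stochastic recursive gradients (SRGs) of~\cite{NLST17,ZTC22,CGT24}, weighted by the number of examples seen. With these weights the gradient noise at the optimum cancels as the epoch ends. Batch sizes first double and then halve, and the error bound improves at each change.

\mypar{Comparison to relevant prior work} The closest lower bound is due to Menart and Nikolov~\cite{MN25}: private optimization of smooth losses to error $\alpha$ needs $\tilde\Omega(\sqrt p/\alpha+\min\{\alpha^{-2},n\})$ gradients. Without privacy, Woodworth and Srebro~\cite{WS16} prove $\Omega(n+\sqrt{nM/\alpha})$ at high accuracy. Both expressions are $O(n)$ for every achievable $\alpha\ge P/n$, so they do not distinguish one epoch from any constant number of epochs. Our bound shows that the error depends polynomially on that constant.

Among upper bounds, the non-private VRADA method of Song, Jiang and Ma~\cite{SJM20} improves the error from $a$ to about $\sqrt{Ma/n}$ with one full gradient and $\Theta(n)$ further samples. That recursion also drives our multi-epoch bounds. One pass of SGD without replacement gives error $O(1/\sqrt n)$~\cite{Sha16,JNN19}.

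\mypar{Other related work} Chains of hidden random directions are standard in oracle lower bounds~\cite{Nem94,WS16}; see~\cite{PTJ26} for recent non-convex finite-sum bounds. Our use of privacy is a fingerprinting argument~\cite{BUV14,DSSUV15}. The algorithm borrows control variates from~\cite{JZ13}, phased SGD from~\cite{FKT20}, and dyadic gradient differences from~\cite{AFKT21}. Its analysis uses suffix averaging~\cite{SZ13} and the fact that privacy implies generalization~\cite{DFH15}.

\mypar{Future directions} Three questions remain open.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item What is the rate for $M>\sqrt p$? Our lower bound for $M=\sqrt p$ still applies, but we do not match it in general.
\item We use $\tilde O(M/\alpha_k)$ batch gradient steps (adaptive rounds). Can acceleration, as in~\cite{CGT24}, reduce this to its square root?
\item If the algorithm chooses a secret order, our bounds match only for constant $\eps$. What is the dependence on $\eps$?
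\end{enumerate}

\subsection{Our Contribution}

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0$ such that the following holds for $p\ge(\ln n)^{c_0}$, every $k\ge1$, and $\C$ a Euclidean ball of diameter $1$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Every $(\eps,\delta)$-DP $k$-epoch algorithm has error $\tilde\Omega(\alpha_k)$ on some dataset.
\item For $\eps=1$, the same holds for every $(1,\delta)$-DP algorithm that makes $kn$ visits in any secret, adaptively chosen order. This includes all first-order algorithms that make at most $kn$ queries in $\C$.
\end{enumerate}
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
For every $\C$ and $k\ge1$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item There is an $(\eps,\delta)$-DP $k$-epoch algorithm with error $\tilde O(\alpha_k)$. It uses $\tilde O(M/\alpha_k)$ batch gradient steps and $O(\log n)$ gradients per visit. For $k=1$ it uses at most two gradients per example.
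\item If $M=O(1)$, the same holds with three gradients in place of two, for an algorithm whose whole sequence of models is $(\eps,\delta)$-DP for arbitrary, possibly non-convex, losses.
\end{enumerate}
\end{thm}

\section{Background on Private Optimization}

We write $\rms(X)=(\E\|X\|^2)^{1/2}$, and $\Pi$ for the projection onto $\C$.

\mypar{Gaussian releases} To \emph{release} a vector of $\ell_2$-sensitivity $c$ is to publish it with $N(0,(\kappa c/\eps)^2I)$ added. This noise has $\rms$ equal to $\kappa Pc$. Suppose each example affects at most $q$ releases, at fixed places in the sequence, when the earlier releases are held fixed. Then $\kappa=3\sqrt{q\ln(1/\delta)}$ gives $(\eps,\delta)$-DP, by composition of concentrated DP~\cite{BS16}.

\mypar{The DP-ERM lower bound} For $\delta=o(1/n)$, every $(\eps,\delta)$-DP algorithm has error $\Omega(\min\{1,P/n\})$ on some dataset of linear losses over the ball~\cite{BST14}. This extends to zero-out DP, since a replacement is two zero-out steps.

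\mypar{Smooth convex functions} If $g$ is convex and $M$-smooth on $\R^p$, then~\cite{Nes04}
\begin{equation}\label{eq:coco}
\|\nabla g(x)-\nabla g(x')\|^2\le2M\big(g(x)-g(x')-\ip{\nabla g(x')}{x-x'}\big),
\end{equation}
and $x\mapsto x-\eta\nabla g(x)$ is non-expansive for $\eta\le2/M$. If $x^+=\Pi(x-\eta v)$ and $u\in\C$, then
\begin{equation}\label{eq:proj}
2\eta\ip v{x^+-u}\le\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2.
\end{equation}

\section{Our Hard Instance}\label{sec:instance}

If $\theta_k>1/2$, Theorem~\ref{thm:lower} follows from~\cite{BST14}. So assume $\theta:=\theta_k\le1/2$. Since $M\le P$, we have $\theta^{2K-1}\ge P^2/n$. Hence $M^2\le p\le P^2<n$ and $K\le\log_2n$.

\mypar{Parameters} Let
\[\rho=\sqrt{k+1},\qquad r=\lfloor p/(k+1)\rfloor,\qquad\lambda=40\rho^2\ln n,\qquad w=\max\{1/M,\ \lambda/\sqrt r\}.\]
We work on the ball of radius $\rho$ and rescale at the end. Write $x=(x_0,\dots,x_k)$ with $x_j\in\R^r$, ignoring leftover coordinates. Define
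\[\nu_j=M^2\theta\Big(\frac n{M^2\theta}\Big)^{2^{-j}},\qquad n_0=n,\qquad n_j=\Big\lfloor\frac{\nu_j}{64^j\lambda^4}\Big\rfloor\quad(1\le j\le k).\]
The sequence $\nu_j$ is non-increasing, with $\nu_0=n$ and $\nu_{j+1}=M\sqrt{\theta\nu_j}$. By~\eqref{eq:rate}, $\nu_k=PM/\theta$. The factor $64^k\lambda^4=K^6\lambda^4$ is polylogarithmic, so for $c_0$ large enough,
\begin{equation}\label{eq:params}
w\le\min\Big\{1,\frac{2\rho\lambda}M\Big\},\qquad\theta n_j\ge160\ln n,\qquad n_{j+1}\le\frac{n_j}{32},\qquad M\sqrt{\theta n_j}\ge\lambda^2n_{j+1}.
\end{equation}
Set $\mu_j=8wn_{j+1}/n_j$ for $j<k$, and $\mu_k=w/4$. Then $\mu_j\le w/4$ for all $j$.

\mypar{Random data} The \emph{stages} $j=0,\dots,k$ are independent. Stage $j$ consists of a uniformly random set $I_j\subseteq[n]$ of size $n_j$, and independent vectors $u_j$ and $z_{ij}$, $i\in I_j$, drawn from $N(0,I_r/r)$. Let $\bar z_j$ be the mean of the $z_{ij}$, and put
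\[\xi_{ij}=\mu_ju_j+z_{ij}-\bar z_j\quad(j<k),\qquad\xi_{ik}=\mu_ku_k+z_{ik}.\]

\mypar{Losses} Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2w$ on $[0,w]$, and $t-w/2$ for $t\ge w$. Define
\begin{equation}\label{eq:loss}
f_i(x)=-\ip{\xi_{i0}}{x_0}+\sum_{j=1}^k\mathbf 1\{i\in I_j\}\,\psi\Big(8w\ip{u_{j-1}}{x_{j-1}}-5w-\ip{\xi_{ij}}{x_j}\Big).
\end{equation}
Call the instance \emph{valid} if all $u_j$ and $z_{ij}$ have norm in $[7/8,2]$. The losses of a valid instance are convex, $O(k)$-Lipschitz and $O(kM)$-smooth on $\R^p$. Scaling the ball to diameter $1$ and dividing the losses by $O(k^2)$ puts them in our class, at a polylogarithmic cost in the error.

The law of $(f_1,\dots,f_n)$ is exchangeable, also when conditioned on validity. It therefore suffices to bound from below the expected error on this random instance, counting invalid instances as error $0$.

\section{Overview of the Analysis}

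Suppose a fraction $\theta$ of the examples is still unvisited. The unseen part of $I_j$ contributes noise of norm about $\sqrt{\theta n_j}$, which hides the sum $\sum_i\xi_{ij}=8wn_{j+1}u_j$. With $w\approx1/M$, this explains the recursion $n_{j+1}\approx M\sqrt{\theta n_j}$.

While $u_j$ is hidden, stage $j+1$ is invisible. So each stage uses up $(1-\theta)n$ visits, and only $k\theta n$ visits remain for stage $k$. These reach about $k\theta n_k$ members of $I_k$. Privately estimating their mean, which has norm about $w$, takes about $P/w$ samples. Our choice of $\theta$ leaves the algorithm short of this, and it loses about $n_kw/n\approx\alpha_k$.

\section{Lower Bound Analysis}

For $z\sim N(0,\sigma^2I_r/r)$ and an independent $x$ with $\|x\|\le\rho$, Gaussian tail bounds give
\begin{equation}\label{eq:gauss}
\Pr\big[|\ip zx|>\sigma\sqrt{\lambda/r}\big]\le2n^{-20},\qquad\Pr\big[\|z\|\notin[7\sigma/8,2\sigma]\big]\le n^{-20}.
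\end{equation}
Note that $\sqrt{\lambda/r}\le w/4\le1/4$.

Let $m=\lceil\theta n\rceil$. Split the visits into \emph{windows} $0,\dots,k-1$ of $n-m$ visits each, and a last window $k$ of $km$ visits. In the \emph{truncated run}, the queries of window $j$ are answered with the terms of stages $j+1,\dots,k$ deleted from~\eqref{eq:loss}. It uses the same coins as the true run. We extend the algorithm arbitrarily to answers it does not expect, keeping its queries and output in the ball.

Let $y$ be block $k$ of the output of the truncated run. Let $x^\circ$ be the feasible point with $x_j^\circ=u_j/\|u_j\|$.

\begin{lem}[The gates stay closed]\label{lem:gates}
With probability at least $1-n^{-6}$, the instance is valid, every argument of $\psi$ at $x^\circ$ is at least $w$, and the true and truncated runs coincide.
\end{lem}

\begin{lem}[Correlation bound]\label{lem:corr}
Let $\Gamma=\E\sum_{i\in I_k}\ip y{z_{ik}}$. In both parts of Theorem~\ref{thm:lower},
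\[\Gamma\le4k\theta n_k\,\eps\sqrt{\lambda/r}+O(\rho/n).\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $\psi(t)$ by its minorant $t-w/2$ in~\eqref{eq:loss}, and let $F_{\rm lin}\le F$ be the resulting average. For $j<k$ we have $\sum_i\xi_{ij}=8wn_{j+1}u_j$, so the terms in $x_j$ cancel:
\[F_{\rm lin}(x)=\text{const}-\frac1n\sum_{i\in I_k}\ip{\xi_{ik}}{x_k}.\]
On the event of Lemma~\ref{lem:gates}, $F(x^\circ)=F_{\rm lin}(x^\circ)$. The excess risk of the true run is then at least
\[X:=\frac1n\sum_{i\in I_k}\ip{\xi_{ik}}{x^\circ_k-y}.\]
Excess risk is non-negative and $\E X^2=O(\rho^2)$. By Cauchy--Schwarz, the error is at least $\E X-O(\rho n^{-3})$.

Write $\mu=\mu_k$. Given $I_k$, the Gaussian vector $u_k-\mu\sum_iz_{ik}$ is uncorrelated with every $\xi_{ik}$. It is therefore independent of them, and of $y$. This gives $\E\ip y{u_k}=\mu\Gamma$, and so
\[n\,\E X=n_k\mu\Big(\E\|u_k\|-\mu\Gamma-\frac\Gamma{n_k\mu}\Big).\]
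We bound the last two terms by Lemma~\ref{lem:corr}. From $\mu\le\rho\lambda/2M$, $\theta n_k\le PM/\lambda^4$ and $\eps P/\sqrt r\le2\rho$,
\[\mu\Gamma\le4k\rho^2\lambda^{-5/2}+O(\rho/n)=o(1).\]
From $\mu\ge\lambda/(4\sqrt r)$ and $r<n$,
\[\Gamma/(n_k\mu)\le16k/\sqrt\lambda+O(\rho/\sqrt n)=o(1).\]
Since $\mu\ge1/(4M)$ and $n_k\ge PM/(2\theta K^6\lambda^4)$, we conclude that
\[\E X\ge\frac{n_k\mu}{2n}\ge\frac{\alpha_k}{16K^6\lambda^4}.\]
As $\alpha_k\ge1/n$, the correction $O(\rho n^{-3})$ is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
We take a union bound over $O(k^2n^{12})$ events, each of probability $O(n^{-20})$. Validity follows from~\eqref{eq:gauss}. Since $x^\circ$ is independent of the $z_{ij}$, \eqref{eq:gauss} also gives $\ip{\xi_{ij}}{x^\circ_j}\le w/4+2\mu_j\le w$. Each argument of $\psi$ at $x^\circ$ is then at least $7w-5w-w=w$.

For the last claim, we show that for each $j<k$, every query $x$ of the truncated run in windows $0,\dots,j$ satisfies
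\begin{equation}\label{eq:closed}
\ip{u_j}{x_j}\le\tfrac12\qquad\text{and}\qquad|\ip{\xi_{i,j+1}}{x_{j+1}}|\le w\quad\text{for all }i\in I_{j+1}.
\end{equation}
Then each deleted term has a non-positive argument, so its value and gradient vanish. The two runs agree by induction on the queries.

These windows are independent of stage $j+1$, so the second condition follows from~\eqref{eq:gauss} with $\sigma\le\sqrt2$.

For the first, condition on the coins and on the stages before $j$. This fixes the windows before $j$. List the examples in the order in which window $j$ first visits them, followed by the unvisited ones. Given $u_j$, the stage-$j$ data are exchangeable across examples. The reordered list therefore has the same joint law with $u_j$ as the original list, even if the order is adaptive.

The last $m$ entries of the list are unvisited. The number of them in $I_j$ is hypergeometric with mean at least $\theta n_j$. By the Chernoff bound and~\eqref{eq:params}, it is at least $s=\lceil\theta n_j/2\rceil$, except with probability $n^{-20}$. We may thus stop the run if window $j$ asks for more than $n_j-s$ members of $I_j$.

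The stopped run is a function of the membership indicators and the first $n_j-s$ vectors $\xi_{ij}$ in the list. The deviations of these vectors from their own mean are independent of that mean and $u_j$ jointly. The mean equals $\mu_ju'$, where $u'=u_j+N(0,\tau^2I_r/r)$ with independent noise, and
\[\tau=\frac1{\mu_j}\sqrt{\frac1{n_j-s}-\frac1{n_j}}\ \ge\ \frac{\sqrt s}{8wn_{j+1}}\ \ge\ \frac\lambda{16\sqrt2\,\rho}\ \ge\ 8\rho\]
by~\eqref{eq:params}. Write $u_j=u'/(1+\tau^2)+u''$. The vector $u''$ is Gaussian with $\sigma\le1$, and it is independent of the stopped run. By~\eqref{eq:gauss}, $\|u'\|\le2\sqrt{1+\tau^2}$ and $\ip{u''}{x_j}\le1/4$. Hence $\ip{u_j}{x_j}\le2\rho/\tau+1/4\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $W\subseteq I_k$ be the members of $I_k$ that the truncated run visits in window $k$. The earlier windows are independent of stage $k$, so the same reordering argument gives $\E|W|\le kmn_k/n\le2k\theta n_k$.

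For $i\in I_k$ put $Z_i=\ip y{z_{ik}}$. The vector $\mathbf 1\{i\notin W\}\,y$ does not depend on $z_{ik}$. Therefore
\[\Gamma=\sum_{i\in[n]}\E[\mathbf 1\{i\in W\}Z_i].\]
Define $Z_i^{\rm true}$ like $Z_i$, but from the true run. Define $Z_i'$ from the true run on the dataset with $f_i$ replaced by $0$. The output of that run is independent of $z_{ik}$. For $i\notin I_k$, set all three variables to $0$. On valid instances they are bounded by $2\rho$ in absolute value. By Cauchy--Schwarz, the failure event of Lemma~\ref{lem:gates} changes each expectation below by $O(\rho n^{-3})$.

\emph{Part (a).} Here $W$ is determined by $I_k$. Fix a valid instance, and apply DP to the positive and negative parts of $Z_i^{\rm true}$. Over the coins,
\[\E Z_i^{\rm true}\le\E Z_i'+2\eps\,\E|Z_i'|+4\rho\delta.\]
Now average over the instance. Given $I_k$, we have $\E Z_i'=0$ and $\E|Z_i'|\le\rho/\sqrt r\le\sqrt{\lambda/r}$. Hence
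\begin{equation}\label{eq:peri}
\E[\mathbf 1\{i\in W\}Z_i]\le2\eps\sqrt{\lambda/r}\,\Pr[i\in W]+O(\rho n^{-2}).
\end{equation}

\emph{Part (b).} By~\eqref{eq:gauss}, DP and Lemma~\ref{lem:gates},
\[\Pr\big[Z_i>\sqrt{\lambda/r}\big]\le2en^{-20}+\delta+n^{-6}=O(n^{-2}).\]
This gives~\eqref{eq:peri} with $\eps=1$, however $W$ is chosen.

In both cases, summing~\eqref{eq:peri} over $i$ proves the lemma.
\end{proof}

\section{A Matching Algorithm: Utility and Privacy Analysis}

We may assume $k\le\lceil\log_2\log_2n\rceil$, because at that value $\theta_k\ge1/2$. In this section $f_i$ is the loss in \emph{position} $i$ of the random order. A set of positions used as a subscript denotes an average.

\subsection{The Algorithm}

Let $N$ be the largest power of two that is at most $n/8$, and let $m$ now be the largest that is at most $\theta_kN$. Let $m_1,\dots,m_J$ be the sequence $1,2,4,\dots,N,N/2,\dots,m$. Levels up to and including the one with $m_l=N$ are \emph{rising}, and the rest are \emph{falling}.

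Split the positions into consecutive groups $A_1,S_1,\dots,A_J,S_J,V$ with
\[|A_l|=m_l,\qquad|S_l|=s_l:=\min\{m_l,m\},\qquad|V|=m.\]
These sizes add up to at most $7N$. The leftover positions go to the group $A_l$ with $m_l=N$. Let $A_l=\{\tau_l+1,\dots,t_l\}$ and $\omega_l=2^{1-l}$. Then
\begin{equation}\label{eq:levels}
\begin{aligned}
&\text{rising:}&&\omega_l=1/m_l,&&m_l\le t_l\le16m_l;\\
&\text{falling:}&&\omega_l=m_l/N^2,&&N\le t_l\le16N,\quad n-t_l\le2m_l.
\end{aligned}
\end{equation}

Let $P_*=P$ for part (a) of Theorem~\ref{thm:upper}, and $P_*=PM$ for part (b). For a polylogarithmic $\Lambda$ fixed below, the target error in epoch $j$ at level $l$ is
\[a_{j,l}=\Lambda\big(c_j(\omega_l)+P_*/s_l\big),\qquad c_j(\omega)=\omega^{1-2^{-j}}M^{1-2^{1-j}}.\]
Note that $c_1(\omega)=\sqrt\omega$, that $c_j(\omega)=\sqrt{\omega Mc_{j-1}(\omega)}$, and that $a_{j,l+1}\ge a_{j,l}/2$.

Epoch $j$ starts from a fixed point $y_{j,1}\in\C$ and $H_0=0$. We abbreviate $y_l=y_{j,l}$ and $y_l'=y_{j-1,l}$. For $l=1,\dots,J$ it does the following.
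\begin{enumerate}
\item Update the SRG, omitting the terms in $y_0$ when $l=1$:
\[H_l=H_{l-1}+s_{l-1}\nabla f_{S_{l-1}}(y_{l-1})+t_l\nabla f_{A_l}(y_l)-\tau_l\nabla f_{A_l}(y_{l-1}).\]
\item Obtain $v_l$ by releasing $H_l/t_l$ if $j=1$, and otherwise by releasing
\[\frac1n\Big(H_l+\sum_{i>t_l}\nabla f_i(y_l')+(n-t_l)\big(\nabla f_{A_l}(y_l)-\nabla f_{A_l}(y_l')\big)\Big).\]
The sum over $i>t_l$ is collected during epoch $j-1$.
\item Set $y_{l+1}=\mathrm{Halve}(y_l,v_l,a_{j,l})$, run on the examples of $S_l$.
\end{enumerate}
The output is $y_{k,J+1}$. All gradients are clipped to norm $1$, which has no effect on losses in our class.

\mypar{The subroutine} $\mathrm{Halve}(y,v,a)$ receives $s$ examples and uses each at most once. If $a\ge6$ it returns $y$. Otherwise it runs one of two versions.

\emph{Version (a).} Let $Q=\lceil\log_2n\rceil$, $B=\lceil P/M\rceil$ and $T=\lfloor s/(QB)\rfloor$. Let $\eta_q=c2^{-q}/M$ for a small absolute constant $c$. Starting from $y$, phase $q=1,\dots,Q$ takes $T$ steps $x\leftarrow\Pi(x-\eta_q\hat g)$, where
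\[\hat g=v+\nabla f_{\mathcal B}(x)-\nabla f_{\mathcal B}(y)\]
and $\mathcal B$ is the next $B$ examples. The phase releases the average $\bar x_q$ of its $T$ query iterates, with sensitivity $4\eta_q/B$. The projection of this release starts the next phase, or is returned if $q=Q$.

\emph{Version (b).} Let $T$ be the power of two in $[16M/a,32M/a)$, let $d=1+\log_2T$, and let $B=\lfloor s/(Td)\rfloor$. Write $|t|$ for the largest power of two dividing $t$, and $t^-=t-|t|$. Set $x_0=y$, $g_0=v$ and $x_{t+1}=\Pi(x_t-g_t/M)$, and return $x_T$. For $1\le t<T$, the increment $g_t-g_{t^-}$ is the released average, over the next $B|t|$ examples, of $\nabla f_i(x_t)-\nabla f_i(x_{t^-})$ clipped to norm $M\|x_t-x_{t^-}\|$. This uses at most $BTd\le s$ examples.

\subsection{Privacy Analysis}

By~\eqref{eq:levels}, $t_h/(m_ht_l)=O(1/m_l)$ for all $h\le l$. So, given the earlier releases, the vector in step 2 has sensitivity $O(1/m_l)$, and we release it with that sensitivity.

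In version (a), replacing an example changes one step by at most $4\eta_q/B$, and the later steps of the phase are non-expansive. In version (b), clipping bounds the sensitivity by $2M\|x_t-x_{t^-}\|/(B|t|)$ for arbitrary losses, and every model is a function of the releases.

Each example affects at most $2kJ$ releases. Hence $\kappa=3\sqrt{2kJ\ln(1/\delta)}$ gives the privacy claims of Theorem~\ref{thm:upper}.

\subsection{Utility Analysis}

The current model depends on which examples have yet to arrive, so their gradients need not be unbiased for $\nabla F$. We therefore measure progress on the future examples, and return to $F$ at the end by using privacy.

Fix the unordered dataset and a minimizer $x^*$ of $F$ on $\C$. Let $g^*=\nabla F(x^*)$ and $b_i=\nabla f_i(x^*)-g^*$, so that $\sum_ib_i=0$. Define
\[\phi_i(x)=f_i(x)-f_i(x^*)-\ip{b_i}{x-x^*}.\]
The $\phi_i$ are convex, $M$-smooth and $3$-Lipschitz on $\C$, and their average is $F-F(x^*)$. Since $\ip{g^*}{x-x^*}\ge0$ on $\C$, inequality~\eqref{eq:coco} gives
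\begin{equation}\label{eq:self}
0\le\phi_i(x)\le3,\qquad\|\nabla\phi_i(x)-g^*\|^2\le2M\phi_i(x)\qquad(x\in\C).
\end{equation}

Call a random variable \emph{$t$-measurable} if it is a function of the first $t$ examples and the Gaussian noise. Let $\Phi=\phi_V$ and $\Delta(x)=\E\Phi(x)$. If $x$ is $t$-measurable and $t\le n-m$, then $\E\phi_i(x)=\Delta(x)$ for all $i>t$, by exchangeability.

In \emph{every} epoch, $y_l$ is $\tau_l$-measurable and $v_l$ is $t_l$-measurable. This follows by induction, because the only term that involves later positions is
\[\sum_{i>t_l}\nabla f_i(y_l')=n\nabla F(y_l')-\sum_{i\le t_l}\nabla f_i(y_l').\]

We use one sampling bound. Let $x\in\C$ be $t$-measurable, let the sets $\mathcal B$ consist of positions after $t$, and let the coefficients $e_{\mathcal B}$ sum to zero. Then
\begin{equation}\label{eq:sample}
\rms\Big(\sum_{\mathcal B}e_{\mathcal B}\nabla\phi_{\mathcal B}(x)\Big)\le\sqrt{2M\Delta(x)}\,\sum_{\mathcal B}\frac{|e_{\mathcal B}|}{\sqrt{|\mathcal B|}}.
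\end{equation}
To see this, subtract from each term the mean over all positions after $t$. Sampling without replacement has no more variance than sampling with replacement, and~\eqref{eq:self} bounds the variance of one sample.

\begin{lem}[Halving]\label{lem:halve}
There is $\Lambda_0=\mathrm{polylog}(n,1/\delta)$ with the following property. Let $y\in\C$ and $v$ be $t$-measurable, and let $\mathrm{Halve}$ use the next $s\le m$ positions, all before $V$. Suppose
\[\Delta(y)\le a,\qquad\beta:=\rms(v-\nabla\Phi(y))\le a/\Lambda_0,\qquad s\ge\Lambda_0P_*/a.\]
Then its output $y^+$ satisfies $\Delta(y^+)\le a/2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove $\Delta(y_{j,l})\le a_{j,l}$ by induction on $j$, and within an epoch on $l$. The case $l=1$ holds since $a_{j,1}\ge3$. Write $a_l=a_{j,l}$.

\mypar{Error of the SRG} Substituting $\nabla f_i=\nabla\phi_i+b_i$ into step 1 gives
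\[H_l=\sum_{i\le t_l}b_i+t_l\nabla\phi_{A_l}(y_l)+\sum_{h<l}E_h,\qquad E_h=\big(t_h\nabla\phi_{A_h}+s_h\nabla\phi_{S_h}-\tau_{h+1}\nabla\phi_{A_{h+1}}\big)(y_h).\]
Since $t_h+s_h=\tau_{h+1}$, \eqref{eq:sample} gives $\rms(E_h)=O(t_h\sqrt{Ma_h/m_h})$. We have $a_h\le(\omega_h/\omega_l)a_l$, and~\eqref{eq:levels} gives $t_h^2\omega_h=\Theta(m_h)$ at every level. Therefore
\[\rms(E_h)/t_l=O\big(\sqrt{Ma_l/m_l}\big)=O(a_l/\sqrt\Lambda),\]
where the last step uses $M/m_l\le P_*/s_l\le a_l/\Lambda$. In the same way,
\[\rms\big(\nabla\phi_{A_l}(y_l)-\nabla\Phi(y_l)\big)=O\big(\sqrt{Ma_l/s_l}\big)=O(a_l/\sqrt\Lambda).\]
The privacy noise in $v_l$ has $\rms$ equal to $O(\kappa P/m_l)=O(\kappa a_l/\Lambda)$.

\mypar{Error from the remaining examples} The difference $v_l-\nabla\Phi(y_l)$ has one more term. For $j=1$ it is $\frac1{t_l}\sum_{i\le t_l}b_i$. Since the $b_i$ sum to zero, its $\rms$ is at most
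\[2\sqrt{\min\{t_l,n-t_l\}}\,/\,t_l=O(\sqrt{\omega_l})=O(a_l/\Lambda).\]
For $j\ge2$ the $b_i$ cancel exactly, and the term is
\[\frac{n-t_l}n\big(\nabla\phi_{\{i>t_l\}}(y_l')-\nabla\phi_{A_l}(y_l')\big).\]
By~\eqref{eq:sample} and~\eqref{eq:levels}, its $\rms$ is $O(\sqrt{\omega_lMa_{j-1,l}})$. Since $\omega_lM\le P_*/s_l$,
\[\sqrt{\omega_lMa_{j-1,l}}\le\sqrt\Lambda\,\big(c_j(\omega_l)+P_*/s_l\big)=a_l/\sqrt\Lambda.\]

Altogether, $\rms(v_l-\nabla\Phi(y_l))=O((J+\kappa)a_l/\sqrt\Lambda)$. Take $\Lambda$ to be a large constant times $(J+\kappa)^2\Lambda_0^2$. Lemma~\ref{lem:halve} then gives $\Delta(y_{l+1})\le a_l/2$, which completes the induction.

The definition of $\theta_k$ gives $c_k(\theta_k/n)\le\alpha_k$. So the output $\hat x$ satisfies
\[\E\phi_n(\hat x)=\Delta(\hat x)\le\Lambda\big(c_k(m/N^2)+P_*/m\big)=\tilde O(\alpha_k),\]
where part (b) uses $M=O(1)$.

\mypar{From the last example to all examples} Swapping positions $i$ and $n$ preserves the law of the order, and it amounts to two replacements. By DP and~\eqref{eq:self},
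\[\E\phi_i(\hat x)\le e^{2\eps}\,\E\phi_n(\hat x)+12\delta.\]
Averaging over $i$ gives $\E F(\hat x)-F(x^*)=\tilde O(\alpha_k)$.

\mypar{Cost} An example in $A_l$ is evaluated at $y_l$ and $y_{l-1}$. An example in $S_l$ is evaluated at $y_l$, and at one more point in version (a) or two more in version (b). For $k\ge2$, step 2 adds at most $J+1$ points per visit. Each of the $kJ$ calls to $\mathrm{Halve}$ takes $O(Mm/P)=O(M/\alpha_k)$ batch gradient steps, and each other group takes one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
If $a\ge6$, the claim follows from~\eqref{eq:self}. Assume $a<6$.

\mypar{Version (a)} Consider a step from $x$ to $x^+$, and a point $u\in\C$ determined before it. The $b_i$ cancel in $\hat g$. By exchangeability and convexity,
\[\E\ip{\hat g}{x-u}=\E\ip{\nabla\Phi(x)+v-\nabla\Phi(y)}{x-u}\ge\Delta(x)-\Delta(u)-\beta.\]
By~\eqref{eq:proj},
\[\ip{\hat g}{x-u}\le\frac{\|x-u\|^2-\|x^+-u\|^2}{2\eta_q}+\ip{g^*}{x-x^+}+\frac{\eta_q}2\|\hat g-g^*\|^2.\]
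By~\eqref{eq:self}, $\E\|\hat g-g^*\|^2=O(M(\Delta(x)+a))$.

Let $D_q$ be the average of $\Delta(x)$ over the steps of phase $q$, so that $\Delta(\bar x_q)\le D_q$. If the phase starts at $x^{(q)}$, summing over its steps gives
\[D_q\le\Delta(u)+\frac{\E\|x^{(q)}-u\|^2}{2\eta_qT}+\frac1T+\beta+O(\eta_qM)(D_q+a).\]
For $q=1$ take $u=x^*$, which has $\Delta(u)=0$. For $q>1$ take $u=\bar x_{q-1}$, which has $\rms(x^{(q)}-u)\le4\kappa M\eta_{q-1}$. Chain these inequalities and let $D=\max_qD_q$. For $c$ small enough,
\[D\le O(\kappa^2M/T)+Q(1/T+\beta)+(D+a)/10.\]
Since $T\ge\Lambda_0M/(4Qa)$, a large enough $\Lambda_0$ gives $D\le a/4$. The noise of the last release adds $O(\kappa2^{-Q})\le a/4$, because $a\ge\Lambda_0/n$.

\mypar{Version (b)} Clipping is inactive for $M$-smooth losses. Put
\[\Delta_t=\Delta(x_t),\qquad U=\max_t\Delta_t,\qquad G=\max_{t_0<t_1}\frac{\E\|x_{t_1}-x_{t_0}\|^2}{t_1-t_0}.\]
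Let $\zeta_h$ be $g_h-g_{h^-}$ minus its conditional mean given the preceding examples and releases. That mean is the average gradient difference over all remaining positions. By~\eqref{eq:sample}, it differs from $\nabla\Phi(x_h)-\nabla\Phi(x_{h^-})$ by $O(\sqrt{MU/s})$ in $\rms$. By~\eqref{eq:sample} and the noise scale,
\[\sigma^2:=\max_h|h|\cdot\E\|\zeta_h\|^2=O\big(MU/B+\kappa^2P^2M^2G/B^2\big).\]

The vector $g_t$ is $v$ plus the increments at the at most $d$ non-zero indices $h\in\{t,t^-,t^{--},\dots\}$. Each such index has $t+1-h\le|h|$. Let $u$ be $x^*$, or $x_{t_0}$ with $t_0\le t$. We claim that
\[|\E\ip{\zeta_h}{x_{t+1}-u}|\le\sigma\sqrt G.\]
If $u=x^*$ or $t_0\le h$, we may replace $u$ by $x_h$, since $\zeta_h$ has conditional mean zero. After this replacement, $\rms(x_{t+1}-u)\le\sqrt{G|h|}$ in every case, and the claim follows from Cauchy--Schwarz. Hence
\[|\E\ip{g_t-\nabla\Phi(x_t)}{x_{t+1}-u}|\le\gamma:=\beta+O\big(d\sqrt{MU/s}\big)+d\sigma\sqrt G.\]
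Together with~\eqref{eq:proj} and the smoothness and convexity of $\Phi$, this gives
\begin{equation}\label{eq:step}
\Delta_{t+1}-\Delta(u)\le\tfrac M2\,\E\big[\|x_t-u\|^2-\|x_{t+1}-u\|^2\big]+\gamma.
\end{equation}

Take $u=x_{t_0}$ and sum over $t_0\le t<t_1$. Since every $\Delta_t\ge0$, we get $MG\le2(U+\gamma)$. The same sum shows that the average $Y_i$ of $\Delta_{t_1-i},\dots,\Delta_{t_1}$ is at most $\Delta_{t_1-i}+\gamma$. It follows that $Y_{i-1}\le Y_i+\gamma/i$, and so $\Delta_{t_1}=Y_0\le Y_i+d\gamma$ for all $i\le t_1$.

With $i=t_1$, this gives $U\le a+2d\gamma$. With $t_1=T$ and $i=T-1$, and~\eqref{eq:step} summed for $u=x^*$, it gives
\[\Delta_T\le M/(2T)+2d\gamma.\]

It remains to bound $\gamma$. Let $Z=a+d\gamma$, so that $U\le2Z$ and $MG\le6Z$. Substituting into the definition of $\gamma$,
\[d\gamma\le Z\cdot O\Big(\frac{d^2}{\sqrt{\Lambda_0}}+\frac{d^2}{\sqrt B}+\frac{d^2\kappa P}B\Big).\]
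Here $d=O(\log n)$ and $B\ge\Lambda_0P/(64d)$. A large enough $\Lambda_0$ gives $d\gamma\le Z/10$, that is, $d\gamma\le a/9$. Therefore $\Delta_T\le a/32+2a/9\le a/2$.
\end{proof}

\end{document}
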